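# A short proof of the central limit theorems for the $L_p$-error of smooth isotonic estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä and Musta stated central limit theorems for the $L_p$-error of the smoothed Grenander-type estimator and of the isotonized kernel estimator. We give a short proof, valid for every $p\ge1$. It rests on writing the least concave majorant as a maximum over chords, and it needs no limit theory for isotonic estimators. We also show that the original statements are false for some of the bandwidths they admit; our proof covers all the others. For the smoothed Grenander-type estimator, the stated centering is correct if and only if the bandwidth satisfies $1/b=o(n^{4/15})$. With a corrected centering, we obtain that theorem on its whole original range.

*MSC classifications:* Primary 62G20; secondary 60F05.

*Keywords:* $L_p$ loss, central limit theorem, smoothed Grenander-type estimator, isotonized kernel estimator, least concave majorant.

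## 1. Introduction

Densities, regression functions and failure rates are often known to be monotone. The classical estimator of a decreasing function, which goes back to Grenander [8], is the slope of the least concave majorant of a cumulative estimator. It is a step function and converges at rate $n^{1/3}$. For a smooth target, kernel smoothing improves the rate, whether it is done after the isotonization or before it; see [17] and [15].

Asymptotic normality of global errors was proved for Grenander-type estimators in [9], [11] and [4], and for kernel density estimators in [3]. Lopuhaä and Musta [14] treated the two smooth isotonic estimators in the general model of [4]. Their main results are Theorem 4.4, for the smoothed Grenander-type (SG) estimator, and Theorem 5.1, for the isotonized kernel (GS) estimator. They first handle the kernel estimator by a blocking argument. They then reach the SG estimator through five successive approximations leading to Brownian motion with parabolic drift, using results from [12], [13] and [5]. We know of no other proof.

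In this paper we use two elementary facts instead. The gap between a function and its concave majorant is a maximum of linear functionals indexed by chords, and in our setting the maximizing chord has length of order $n^{-1/3}$. The SG estimator therefore has, up to a negligible error, the same short range of dependence as the kernel estimator, and the central limit theorem for $m$-dependent variables applies to both. The centering is found by resampling one Gaussian variable. The Brownian bridge case follows by dividing two characteristic functions. Besides the $m$-dependent theorem, we use only textbook properties of Brownian motion.

The theorems of [14] cannot be proved exactly as printed, because each includes cases in which it is false.

- For the SG estimator, the stated conclusion holds if and only if $1/b=o(n^{4/15})$. This is automatic in parts (ii) and (iii) of [14, Theorem 4.4], but not in part (i). We prove every true case, remove the restrictions on $p$, and obtain the remaining cases with a corrected centering.
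- For the GS estimator, we obtain [14, Theorem 5.1] when the exponent $q$ in the Gaussian approximation is at least 4. For smaller $q$ we need $1/b=o(n^{1/2-1/q})$, and we show that this condition cannot be weakened.

Several of the ideas have precedents. The Gaussian approximation and the limiting constants are those of [3], [4] and [14]. Localization of the concave majorant is used in [6], [12] and [13]. Mammen [15] gave a higher order pointwise expansion in regression, in which isotonization acts as a slight shrinkage plus an independent error. Our Proposition 4.1 can be read as a moment version of that description. Dividing out an independent Gaussian variable is analogous to de-Poissonization, as in [1]. For the GS estimator we keep the strategy of [15] and [14], which is to show that it coincides with the kernel estimator.

Section 2 fixes the setting. Sections 3, 4 and 5 treat the kernel, SG and GS estimators. Together with the estimates in Section 7.1, they form the complete proof. Sections 6 and 7.2 serve only to show that the two extra bandwidth conditions are necessary.

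## 2. Assumptions and notations

We work in the model of [14]. The target is $\lambda:[0,1]\to\mathbb R$, and $\Lambda_n$ is a cadlag step estimator of $\Lambda(t)=\int_0^t\lambda$. Put $M_n=\Lambda_n-\Lambda$.

**(A1)** $\lambda\in C^2[0,1]$ and $\sup_t\lambda'(t)<0$.

**(A2)** For some $q>5/2$ and $C_q>0$, on a suitable probability space,
$$\mathbb P\big(n^{1-1/q}\|M_n-n^{-1/2}B\circ L\|_\infty>x\big)\le C_qx^{-q},\qquad 0<x\le n.$$
Here $L$ is twice differentiable, $\inf L'>0$ and $\sup|L''|<\infty$. The process $B=B_n$ is a Brownian motion or a Brownian bridge on $[0,L(1)]$.

**(A3)** The measure $\mu$ has a continuous density $w\ge0$ on $[0,1]$.

The bandwidth $b=b_n$ will satisfy

**(B)** $nb^5\to C_0^2$ for some $C_0\in[0,\infty)$, and $1/b=o(n^{1/2-1/q})$.

The kernel $k$ is a symmetric probability density, twice differentiable on $\mathbb R$ and zero outside $[-1,1]$. For the GS estimator we take $k''$ to be bounded, as the proof in [14] also does. Write $k_b(u)=b^{-1}k(u/b)$. The boundary corrected kernel $k^{(t)}$ equals $k$ for $t\in[b,1-b]$. For other $t$ it is the linear combination of $k(y)$ and $yk(y)$ for which
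$$\int_0^1k_b^{(t)}(t-u)\,du=1,\qquad\int_0^1(t-u)k_b^{(t)}(t-u)\,du=0.\tag{1}$$
Its coefficients are bounded and continuous in $t$. By (1), (B) and Taylor's formula, the rescaled bias
$$g_{(n)}(t)=(nb)^{1/2}\Big(\int_0^1k_b^{(t)}(t-u)\lambda(u)\,du-\lambda(t)\Big)$$
is bounded on $[0,1]$. Uniformly on $[b,1-b]$ it equals $g(t)+o(1)$, where $g(t)=\frac12C_0\lambda''(t)\int y^2k(y)\,dy$.

Let $D^2=\int k^2$ and $r(s)=D^{-2}\int k(z)k(z+s)\,dz$. Let $(Z,Z_s)$ be a standard normal pair with correlation $r(s)$, and put $\Gamma_t(x)=\sqrt{L'(t)}Dx+g(t)$. The constants of [14] are
$$\begin{aligned}
m_n(p)&=\int_0^1\mathbb E\big|\sqrt{L'(t)}DZ+g_{(n)}(t)\big|^p\,d\mu(t),\\
\theta^2(p)&=\int_0^1\int_{\mathbb R}\operatorname{Cov}\big(|\Gamma_t(Z)|^p,|\Gamma_t(Z_s)|^p\big)\,ds\;w(t)^2\,dt,\\
\theta_1(p)&=\int_0^1\mathbb E\big[Z|\Gamma_t(Z)|^p\big]\sqrt{L'(t)}\,d\mu(t).
\end{aligned}$$
Near the end points we compute $g_{(n)}$ with the corrected kernel, so that these regions contribute $O(b)$ to $m_n(p)$. This is the reading required by the proof of [14, Corollary 3.7]. We write $\Sigma^2(p)$ for the limit variance in the three cases of [14]:

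i) if $C_0=0$, it is $\sigma^2(p)$, the value of $\theta^2(p)$ for $g=0$;

ii) if $C_0>0$ and $B$ is a Brownian motion, it is $\theta^2(p)$;

iii) if $C_0>0$ and $B$ is a Brownian bridge, it is $\tilde\theta^2(p)=\theta^2(p)-\theta_1^2(p)/(D^2L(1))$.

Throughout, $p\ge1$ is fixed, and $\|\cdot\|_j$ is the $L_j(\mathbb P)$-norm for an arbitrary fixed $j\in[1,\infty)$. Positive constants $c,C$ may depend on $j$, $p$, $k$ and the model. All order terms are uniform in the location variables, and $n$ is large. We often use
$$\big||x|^p-|y|^p\big|\le C|x-y|\big(|y|^{p-1}+|x-y|^{p-1}\big).\tag{2}$$

## 3. Kernel estimator of a decreasing function

Put $h_t(u)=b^{-1/2}k^{(t)}((t-u)/b)$ and
$$K_tF=\sqrt n\int_0^1h_t\,dF=\sqrt n\Big(h_t(1)F(1)-h_t(0)F(0)-\int_0^1h_t'(v)F(v)\,dv\Big).$$
The kernel estimator is $\hat\lambda_n^s(t)=(nb)^{-1/2}K_t\Lambda_n$. The functional $K_t$ vanishes on constants and involves $F$ only on $[t-b,t+b]$. Since $|h_t|\le Cb^{-1/2}$ and $|h_t'|\le Cb^{-3/2}$,
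$$|K_tF|\le C(n/b)^{1/2}\|F\|_\infty,\qquad\|K_tF\|_j\le C(n/b)^{1/2}\sup_{|v-t|\le b}\|F(v)\|_j.\tag{3}$$

If $B$ is a bridge, let $\xi$ be standard normal and independent of $B$. Otherwise let $\xi=0$. In both cases $W(x)=B(x)+\xi x/\sqrt{L(1)}$ is a Brownian motion. Define
$$Y=\Lambda+n^{-1/2}W\circ L,\qquad X_t=K_tY-(nb)^{1/2}\lambda(t)=g_{(n)}(t)+\int_0^1h_t\,d(W\circ L),$$
and define $Y^B$ and $X_t^B$ in the same way with $B$ in place of $W$. Both $X_t$ and $X_t^B$ are normal with bounded mean and variance. For $t\in[b,1-b]$,
$$\sigma_t^2:=\operatorname{Var}X_t=D^2L'(t)+O(b),\qquad X_t-X_t^B=b^{1/2}\xi\,\frac{L'(t)+O(b)}{\sqrt{L(1)}}.\tag{4}$$

The next proposition allows a small local perturbation of $X_t$, so that it serves for all three estimators.

**Proposition 3.1.** *Assume (A1)–(A3) and (B). Let $T=[\tau,1-\tau]$ with $2b\le\tau\to0$. Let $V_t$ and $V_t^B$, $t\in T$, be measurable processes such that, for every $j$,*

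*(a) $V_t$ is a function of the increments of $W\circ L$ on $[t-2b,t+2b]$, and $\|V_t\|_j=o(1)$;*

*(b) $V_t^B$ is a function of $B$, and $\|V_t^B-V_t\|_j=o(b^{1/2})$.*

*Then*
$$S_n^B:=b^{-1/2}\int_T\big(|X_t^B+V_t^B|^p-\mathbb E|X_t+V_t|^p\big)\,d\mu(t)\xrightarrow{d}N(0,\Sigma^2(p)).$$

*Proof.* Write $\varphi(x)=|x|^p$, $G_t=X_t+V_t$ and $G_t^B=X_t^B+V_t^B$. We first consider
$$S_n=b^{-1/2}\int_T\big(\varphi(G_t)-\mathbb E\varphi(G_t)\big)\,d\mu(t).$$
For fixed $t\in(0,1)$ and $s$, the pair $(G_t,G_{t+sb})$ converges in law to $(\Gamma_t(Z),\Gamma_t(Z_s))$, and its moments of every order are bounded. Its components are independent if $|s|>4$. By bounded convergence,
$$\operatorname{Var}S_n=\int_T\int_{-4}^4\mathbf 1_T(t+sb)\operatorname{Cov}\big(\varphi(G_t),\varphi(G_{t+sb})\big)w(t)w(t+sb)\,ds\,dt\to\theta^2(p).$$

We use the following classical theorem ([20]; see also [10, Theorem 4.1]). If a centered triangular array $(\eta_{ni})$ is $m$-dependent for a fixed $m$, and
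$$\operatorname{Var}\sum_i\eta_{ni}\to s^2,\qquad\sum_i\mathbb E\eta_{ni}^2=O(1),\qquad\sum_i\mathbb E\eta_{ni}^4\to0,$$
then $\sum_i\eta_{ni}\xrightarrow{d}N(0,s^2)$. Cut $T$ into intervals of length $b$, the last one possibly shorter. This writes $S_n$ as a sum of $O(1/b)$ centered 4-dependent variables with $\|\eta_{ni}\|_4=O(b^{1/2})$. Hence $S_n\xrightarrow{d}N(0,\theta^2(p))$.

Next, write
$$\varphi(G_t)-\varphi(G_t^B)=(G_t-G_t^B)\int_0^1\varphi'\big(G_t^B+s(G_t-G_t^B)\big)\,ds.$$
By (4) and (b), $b^{-1/2}(G_t-G_t^B)-\xi L'(t)/\sqrt{L(1)}\to0$ in $L_2(\mathbb P)$. For each $t$, the last integral minus $\varphi'(X_t)$ also tends to zero in $L_2(\mathbb P)$. Indeed, $\varphi'$ is continuous off the origin, $X_t$ has a nondegenerate normal limit, and all moments are bounded. Integrating over $t$ gives
$$S_n-S_n^B=\frac{\xi}{\sqrt{L(1)}}\int_T\varphi'(X_t)L'(t)\,d\mu(t)+o_P(1).$$
This integral has variance $O(b)$, because $X_t$ and $X_u$ are independent for $|t-u|>2b$. Its mean tends to $\theta_1(p)/D$, because $\mathbb E[Z\varphi(\Gamma_t(Z))]=\sqrt{L'(t)}D\,\mathbb E\varphi'(\Gamma_t(Z))$. Thus
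$$S_n=S_n^B+\beta\xi+o_P(1),\qquad\beta=\frac{\theta_1(p)}{D\sqrt{L(1)}}.$$
If $\xi=0$, we are done. Otherwise $\xi$ is standard normal and independent of $S_n^B$, so
$$\mathbb E\big[e^{ixS_n^B}\big]\,e^{-\beta^2x^2/2}\to e^{-\theta^2(p)x^2/2},\qquad x\in\mathbb R.$$
Hence $S_n^B\xrightarrow{d}N(0,\theta^2(p)-\beta^2)$. When $C_0=0$, we have $\beta=0$ by symmetry. ∎

**Corollary 3.2.** *Assume (A1)–(A3) and (B), and let $0\le\tau_0=o(b^{1/2})$. Then*
$$b^{-1/2}\Big\{(nb)^{p/2}\int_{\tau_0}^{1-\tau_0}|\hat\lambda_n^s-\lambda|^p\,d\mu-m_n(p)\Big\}\xrightarrow{d}N(0,\Sigma^2(p)).$$

*Proof.* By (A2) and (B),
$$(n/b)^{1/2}\|\Lambda_n-Y^B\|_\infty=O_P(b^{-1/2}n^{-1/2+1/q})=o_P(b^{1/2}).\tag{5}$$
By (2) and (3), we may therefore replace $(nb)^{1/2}(\hat\lambda_n^s(t)-\lambda(t))$ by $X_t^B$. Take $\tau=\max(\tau_0,2b)$. The integral outside $T$ has expectation $O(\tau)=o(b^{1/2})$. By (4),
$$\int_T\mathbb E|X_t|^p\,d\mu(t)=m_n(p)+o(b^{1/2}).\tag{6}$$
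Now apply Proposition 3.1 with $V_t=V_t^B=0$. ∎

## 4. Smoothed Grenander-type estimator

Write $\tilde F$ for the least concave majorant of $F$ on $[0,1]$, and $\Delta F=\tilde F-F$ for the gap. The SG estimator and its error are
$$\tilde\lambda_n^{SG}(t)=\int_0^1k_b^{(t)}(t-u)\,d\tilde\Lambda_n(u),\qquad I_n^{SG}(p)=\int_0^1|\tilde\lambda_n^{SG}-\lambda|^p\,d\mu.$$

For continuous $F$,
$$\Delta F(v)=\max_{0\le x\le v\le y\le1}A_{x,y}F(v),\qquad A_{x,y}F(v)=\frac{(y-v)F(x)+(v-x)F(y)}{y-x}-F(v),\tag{7}$$
with $A_{v,v}F(v)=0$. We call the components $(x,y)$ of the open set $\{\Delta F>0\}$ the *faces* of $F$. On a face, $\tilde F$ is the chord of $F$, so the end points of the face attain the maximum in (7). Let $\ell_F(v)$ be the length of the face containing $v$, and zero if there is none.

At the midpoint of a face, $F$ lies below its chord. By (A1), $\Lambda$ lies above its own chord there by at least $c(y-x)^2$. Every face therefore satisfies
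$$c(y-x)^2\le\sup_{u,u'\in[x,y]}\big|(F-\Lambda)(u)-(F-\Lambda)(u')\big|.\tag{8}$$

In the Gaussian model, isotonization adds $R_t=K_t\Delta Y$ to $X_t$, and $R_t^B=K_t\Delta Y^B$ to $X_t^B$. Put
$$\delta=n^{-1/3},\qquad\varepsilon=\delta/b.$$
The following estimates are derived from (7) and (8) in Section 7.1.

**Proposition 4.1.** *Assume (A1), (A2), (B) and $b\ge\delta\log n$. For every $j$, statement (i) holds on $[0,1]$ and statements (ii)–(iv) hold on $[2b,1-2b]$.*

*i) $\|R_t\|_j+\|R_t^B\|_j=O(\varepsilon^{1/2})$.*

*ii) There is a function $V_t$ of the increments of $W\circ L$ on $[t-2b,t+2b]$ with $\|R_t-V_t\|_j+\|R_t^B-V_t\|_j=o(b^{1/2})$.*

*iii) $\operatorname{Var}R_t=O(\varepsilon^2)$ and $\mathbb ER_t=o(b^{1/2})$.*

*iv) There is a variable $R_t^*$, distributed as $R_t$ and independent of $X_t$, with $\|R_t^*-R_t\|_j=O(\varepsilon^2)$.*

The effect of isotonization on the centering is the deterministic quantity
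$$a_n(p)=\int_{2b}^{1-2b}\big(\mathbb E|X_t|^p-\mathbb E|X_t+R_t|^p\big)\,d\mu(t).$$

**Theorem 4.2.** *Assume (A1)–(A3), (B) and $b\ge n^{-1/3}\log n$. Let $p\ge1$. If $1/b=o(n^{4/15})$, then*
$$b^{-1/2}\big\{(nb)^{p/2}I_n^{SG}(p)-m_n(p)\big\}\xrightarrow{d}N(0,\Sigma^2(p)).\tag{9}$$
*Without that condition, (9) holds with $m_n(p)-a_n(p)$ in place of $m_n(p)$, and $a_n(p)=O(\varepsilon^2)+o(b^{1/2})$.*

*Proof.* The map $F\mapsto\tilde F$ is monotone and commutes with adding constants, so it does not increase supremum distances. By (3) and (5), uniformly on $[0,1]$,
$$(nb)^{1/2}\big(\tilde\lambda_n^{SG}(t)-\lambda(t)\big)=X_t^B+R_t^B+o_P(b^{1/2}).$$
Since $\varepsilon\to0$, Proposition 4.1(i) shows that $X_t^B+R_t^B$ has bounded moments. Using (2), and discarding boundary integrals of expectation $O(b)$, we get
$$(nb)^{p/2}I_n^{SG}(p)=\int_{2b}^{1-2b}|X_t^B+R_t^B|^p\,d\mu(t)+o_P(b^{1/2}).$$
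By (i) and (ii), Proposition 3.1 applies with $V_t^B=R_t^B$. By (ii), (2) and (6), its centering equals $m_n(p)-a_n(p)+o(b^{1/2})$.

It remains to bound $a_n(p)$. Let $\Phi(x)=\mathbb E|X_t+x|^p$. By (iv) and (2),
$$\mathbb E|X_t+R_t|^p=\mathbb E|X_t+R_t^*|^p+O(\varepsilon^2)=\mathbb E\Phi(R_t)+O(\varepsilon^2).$$
Differentiating the normal density of $X_t$ gives $|\Phi'(0)|\le C$ and $|\Phi''(x)|\le C(1+|x|^p)$. Since $|x|^{p+2}\le x^2+|x|^{p+4}$, Taylor's formula together with (i) and (iii) yields
$$|\mathbb E\Phi(R_t)-\Phi(0)|\le C\big(|\mathbb ER_t|+\mathbb ER_t^2+\mathbb E|R_t|^{p+4}\big)=O(\varepsilon^2)+o(b^{1/2}).$$
This proves the bound on $a_n(p)$. Finally, $\varepsilon^2=o(b^{1/2})$ is equivalent to $1/b=o(n^{4/15})$. ∎

**Remark 4.3.** Theorem 4.4 of [14] asserts (9) when $nb^5$ converges and
$$p<\min(q,2q-7),\qquad1/b=o(n^{(q-3)/(6p)}),\qquad1/b=o(n^{1/3-1/q}).\tag{10}$$
We do not need the first two conditions. The third implies the second part of (B), as well as $b\ge n^{-1/3}\log n$. The condition $1/b=o(n^{4/15})$ then holds automatically if $C_0>0$ or $q\le15$. Theorem 6.1 shows that (9) is false whenever this condition fails, unless $\mu=0$.

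## 5. Isotonized kernel estimator

Let $\Lambda_n^s(t)=\int_0^1k_b^{(t)}(t-u)\Lambda_n(u)\,du$. The GS estimator $\tilde\lambda_n^{GS}$ is the left derivative of the least concave majorant of $\Lambda_n^s$.

**Theorem 5.1.** *Assume (A1)–(A3), (B) and $1/b=o(n^{1/4})$. For $p\ge1$ and $1/2<\gamma<1$,*
$$b^{-1/2}\Big\{(nb)^{p/2}\int_{b^\gamma}^{1-b^\gamma}|\tilde\lambda_n^{GS}-\lambda|^p\,d\mu-m_n(p)\Big\}\xrightarrow{d}N(0,\Sigma^2(p)).\tag{11}$$

*Proof.* By (A2), $\|M_n\|_\infty=O_P(n^{-1/2})=o_P(b^2)$. With (1) this gives $\|\Lambda_n^s-\Lambda\|_\infty=O_P(b^2)$. By (8), the longest face of $\Lambda_n^s$ has length $O_P(b)$.

On $[b,1-b]$ we have $(\Lambda_n^s)'=\hat\lambda_n^s$ and
$$(\Lambda_n^s)''=k_b*\lambda'+k_b''*M_n\le-c+Cb^{-2}\|M_n\|_\infty.$$
With probability tending to one, $\Lambda_n^s$ is thus strictly concave on $[b,1-b]$, so that no face is contained in this interval. Since $b=o(b^\gamma)$, with probability tending to one no face meets $[b^\gamma,1-b^\gamma]$. On that event $\tilde\lambda_n^{GS}=\hat\lambda_n^s$ on $(b^\gamma,1-b^\gamma)$. Apply Corollary 3.2 with $\tau_0=b^\gamma$. ∎

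**Remark 5.2.** The only addition to the hypotheses of [14, Theorem 5.1] is the second part of (B). It follows from $1/b=o(n^{1/4})$ when $q\ge4$.

## 6. Necessity of the bandwidth conditions

Isotonization reduces the fluctuations of the kernel estimator by a relative amount of order $\varepsilon^2$. For small bandwidths this is visible in the central limit theorem.

**Theorem 6.1.** *Assume (A1)–(A3), (B), $b\ge n^{-1/3}\log n$ and $w\not\equiv0$. For every $p\ge1$,*
$$a_n(p)\ge c\varepsilon^2-o(b^{1/2}).$$
*Consequently, (9) holds if and only if $1/b=o(n^{4/15})$.*

The inequality is proved in Section 7.2, and the consequence then follows from Theorem 4.2.

For a concrete case, take regression at the points $i/n$ with independent standard normal errors, $\lambda(t)=1-t$ and $w=1$. Here (A2) holds for every $q$, with a Brownian motion and $L(t)=t$; see [4, Theorem 5]. The choice $p=2$, $q=60$, $b=n^{-3/10}$ satisfies (10). Since $\varepsilon^2b^{-1/2}=n^{1/12}$, the left side of (9) tends to $-\infty$ in probability.

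The discrepancy originates in the proof of [14, Theorem 4.1]. Inside an integral over $v$, the rescaled Brownian increments around $v$ are replaced there by one Brownian motion that does not depend on $v$. This preserves the law for each $v$, but not the joint law.

The extra condition for the GS estimator is also necessary.

**Proposition 6.2.** *Let $q>5/2$. Suppose that $nb^5\to C_0^2$ and $1/b=o(n^{1/4})$, but that $1/b=o(n^{1/2-1/q})$ fails. Then (11) fails for $p=2$ in some model satisfying (A1)–(A3) with this $q$.*

*Proof.* Pass to a subsequence along which $bn^{-1/2}=O(n^{-1+1/q})$. Start from the regression model above. It satisfies (A2) with exponent 4, so (5) and (11) hold for it. Let $T=[b^\gamma,1-b^\gamma]$ and $\kappa(s)=k(s)-k(s-1)$. For the integers $i$ with $[(i-1)b,(i+2)b]\subset T$, put
$$\zeta_i=b^{-1}\int X_t\,\kappa(t/b-i)\,dt,\qquad H=bn^{-1/2}\sum_i\operatorname{sgn}(\zeta_i)\mathbf 1_{[ib,(i+1)b)}.$$
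The step function $\Lambda_n+H$ satisfies (A2) with the given $q$. By the proof of Theorem 5.1, its GS estimator agrees with its kernel estimator in the interior of $T$, with probability tending to one. The rescaled error of that kernel estimator is $X_t+K_tH+o_P(b^{1/2})$, where $K_tH=b^{1/2}\sum_i\operatorname{sgn}(\zeta_i)\kappa(t/b-i)$. Moreover,
$$b^{-1/2}\int_T\big\{(X_t+K_tH)^2-X_t^2\big\}\,dt\ge2b\sum_i|\zeta_i|.$$
The $\zeta_i$ are 4-dependent centered normal variables of variance $\int(k*\kappa)^2>0$, and there are $(1+o(1))/b$ of them. The right side therefore tends in probability to a positive constant. Since (11) holds for $\Lambda_n$, it fails for $\Lambda_n+H$. ∎

## 7. Auxiliary results and proofs

### 7.1. Proofs for Section 4

Let $\Delta_\rho F(v)$ be the maximum in (7) restricted to $x,y\in[v-\rho,v+\rho]$. It depends only on $F$ in that window, is unchanged when an affine function is added to $F$, and is 2-Lipschitz in the supremum norm. We have $0\le\Delta_\rho F(v)\le\Delta F(v)$, with equality on the right if $\ell_F(v)\le\rho$.

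**Lemma 7.1.** *Assume (A1) and (A2). For $F=Y$ or $F=Y^B$, $v\in[0,1]$ and $\rho>0$,*
$$\|\ell_F(v)\|_j\le C\delta,\qquad\|\Delta F(v)\|_j\le C\delta^2,\qquad\|\Delta F(v)-\Delta_\rho F(v)\|_j\le C\delta^2e^{-c\rho^2/\delta^2}.$$

*Proof.* Let
$$U=\sup_{u\in[0,1]}\frac{|(F-\Lambda)(u)-(F-\Lambda)(v)|}{\delta(\delta+|u-v|)}.$$
A standard Brownian motion reaches the line $s\mapsto z(1+s)$, $z>0$, with probability $e^{-2z^2}$. Since $n^{-1/2}=\delta^{3/2}$ and $L$ is Lipschitz, Brownian scaling gives $\mathbb P(U>z)\le Ce^{-cz^2}$ for $F=Y$. Passing to $Y^B$ adds at most $C|\xi|$ to $U$, so the same bound holds.

Write $\ell=\ell_F(v)$. By (8), $c\ell^2\le2U\delta(\delta+\ell)$, and hence $\ell\le C\delta(1+U)$. By concavity $A_{x,y}\Lambda(v)\le0$, so
$$\Delta F(v)\le\sup_{|u-v|\le\ell}|(F-\Lambda)(u)-(F-\Lambda)(v)|\le U\delta(\delta+\ell).\tag{12}$$
This gives the first two bounds. The third quantity is at most $\|\Delta F(v)\|_{2j}\,\mathbb P(\ell>\rho)^{1/(2j)}$. ∎

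**Lemma 7.2.** *If $F$ is continuous and $\psi$ is twice differentiable with $\psi''$ bounded, then*
$$|\Delta(F+\psi)(v)-\Delta F(v)|\le\|\psi''\|_\infty\big(\ell_F(v)^2+\ell_{F+\psi}(v)^2\big).$$

*Proof.* Let $x,y$ be the end points of the face of $F$ at $v$, with $x=y=v$ if there is none. By (7),
$$\Delta(F+\psi)(v)\ge\Delta F(v)+A_{x,y}\psi(v)\ge\Delta F(v)-\|\psi''\|_\infty\ell_F(v)^2.$$
Now exchange the roles of $F$ and $F+\psi$. ∎

*Proof of Proposition 4.1.* We use (3) throughout, together with the identity $(n/b)^{1/2}\delta^2=\varepsilon^{1/2}$.

(i) This is immediate from the second bound of Lemma 7.1.

(ii) Take $\rho=\delta\log n\le b$ and $V_t=K_t\Delta_\rho Y$. By Lemma 7.1,
$$\|R_t-V_t\|_j\le Ce^{-c(\log n)^2}=o(b^{1/2}).$$
Since $Y-Y^B=n^{-1/2}\xi L/\sqrt{L(1)}$, Lemmas 7.1 and 7.2 and Hölder's inequality give
$$\|R_t-R_t^B\|_j\le Cb^{-1/2}\delta^2=o(b^{1/2}).$$

(iii) With $d=|v-v'|/2$, the variables $\Delta_dY(v)$ and $\Delta_dY(v')$ are independent. Lemma 7.1 therefore gives
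$$|\operatorname{Cov}(\Delta Y(v),\Delta Y(v'))|\le C\delta^4e^{-c(v-v')^2/\delta^2}.$$
Since $R_t=-\sqrt n\int h_t'\,\Delta Y$, it follows that $\operatorname{Var}R_t\le Cnb^{-3}\cdot b\,\delta^5=C\varepsilon^2$.

For the mean, keep $\rho=\delta\log n$ and let $|v-t|\le b$. On $[-\rho,\rho]$, the process $s\mapsto Y(v+s)-Y(v)-\lambda(v)s$ has the law of
$$Y_v(s)=\int_0^s\big(\lambda(v+u)-\lambda(v)\big)\,du+n^{-1/2}\int_0^s\sqrt{L'(v+u)}\,dW_0(u),$$
where $W_0$ is a two-sided Brownian motion. We compare only expectations, so we may use the same $W_0$ for $v$ and $t$. The functions $\lambda'$ and $\sqrt{L'}$ are Lipschitz. Hence, by Doob's inequality,
$$|\mathbb E\Delta_\rho Y(v)-\mathbb E\Delta_\rho Y(t)|\le2\,\mathbb E\sup_{|s|\le\rho}|Y_v(s)-Y_t(s)|\le Cb\big(\rho^2+n^{-1/2}\rho^{1/2}\big)\le Cb\rho^2.$$
As $K_t$ vanishes on constants,
$$|\mathbb EV_t|\le C(n/b)^{1/2}b\rho^2=Cb^{1/2}n^{-1/6}(\log n)^2.$$
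With (ii), this gives $\mathbb ER_t=o(b^{1/2})$.

(iv) Put $Z=(X_t-g_{(n)}(t))/\sigma_t$ and
$$\psi(u)=\operatorname{Cov}\big(W(L(u)),Z\big)=\sigma_t^{-1}\int_0^uh_tL'.$$
The Gaussian process $W\circ L-Z\psi$ is independent of $Z$. Let $Z^*$ be standard normal and independent of $W$. Then
$$Y^*=Y+n^{-1/2}(Z^*-Z)\psi$$
has the law of $Y$ and is independent of $X_t$. Take $R_t^*=K_t\Delta Y^*$. Since $\|\psi''\|_\infty\le Cb^{-3/2}$, Lemmas 7.1 and 7.2 and Hölder's inequality yield
$$\|R_t^*-R_t\|_j\le C(n/b)^{1/2}\,n^{-1/2}b^{-3/2}\delta^2=C\varepsilon^2.\qquad∎$$

### 7.2. Proofs for Section 6

We need two standard facts about a functional $G$ of the Brownian path $W$ that is Lipschitz in the supremum norm.

First, $G$ has a bounded Malliavin gradient $\nabla G$ with values in $L_2[0,L(1)]$. For each Cameron–Martin direction $\chi$, its directional derivative exists almost surely and equals $\langle\nabla G,\chi'\rangle$. See [7] and [2, Section 5.11].

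Second, let $W_s=sW+\sqrt{1-s^2}\,W^\circ$, where $W^\circ$ is an independent copy of $W$, and let $\bar G=G-\mathbb EG$. For $f\in C^1$ with bounded derivative,
$$\mathbb E[\bar Gf(\bar G)]=\int_0^1\mathbb E\big[f'(\bar G)\,\langle\nabla G(W),\nabla G(W_s)\rangle\big]\,ds.\tag{13}$$
See [18] and [19, (3.20) and Proposition 3.5]. By truncation, (13) extends to $f'$ of polynomial growth. Combining (13) with Stein's equation, as we do below, is the method of [18].

*Proof of Theorem 6.1.* Fix $t\in[2b,1-2b]$, and write $G=X_t+R_t$, $h=h_t$ and $\ell=\ell_Y$. It suffices to show that
$$\mathbb E|G|^p\le\mathbb E|X_t|^p-c\varepsilon^2+o(b^{1/2}).\tag{14}$$
Let $\Pi$ be the orthogonal projection in $L_2[0,1]$ that replaces a function by its average on each face of $Y$ and leaves it unchanged elsewhere. Put $Q=\int(h-\Pi h)^2$.

*Step 1: the gradient.* We derive a continuous version of the Jacobian formula for isotonic regression [16]. Fix a direction $\chi$ and put $\psi=\chi\circ L$. Let $\bar\psi$ be $\psi$ interpolated linearly across the faces of $Y$, so that $\bar\psi'=\Pi\psi'$.

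By (7), the majorant of $Y+sn^{-1/2}\psi$ at $v$ is at least $\tilde Y(v)+sn^{-1/2}\bar\psi(v)$, with equality at $s=0$. Its derivative at $s=0$ exists almost surely, and must therefore be $n^{-1/2}\bar\psi(v)$. Up to a constant, $G=-\sqrt n\int h'\tilde Y$. By Fubini's theorem and dominated convergence,
$$\langle\nabla G,\chi'\rangle=-\int h'\bar\psi=\int h\,\Pi\psi'=\int(\Pi h)\,\psi'.$$
Hence $\langle\nabla G,\nabla G\rangle=\int(\Pi h)^2L'$. Now $\int(\Pi h)^2=D^2-Q$, and $\Pi h$ vanishes at distances from $t$ greater than $b+\ell(t-b)+\ell(t+b)$. By (4) and Lemma 7.1,
$$\langle\nabla G,\nabla G\rangle\le\sigma_t^2-L'(t)Q+e,\qquad\|e\|_2=O(b).\tag{15}$$

*Step 2: comparison with a normal variable.* Let $\nu=\mathbb EG$, $\varphi(x)=|x|^p$, and $N_s(x)=\nu+sx+\sqrt{1-s^2}\,\sigma_tZ$ with $Z$ standard normal. Put $f(x)=\int_0^1\mathbb E\varphi'(N_s(x))\,ds$. Differentiating the normal density gives
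$$f'(x)=\int_0^1\frac{s}{\sigma_t\sqrt{1-s^2}}\,\mathbb E\big[Z\varphi'(N_s(x))\big]\,ds.$$
This function has polynomial growth and is jointly continuous in $(x,\nu,\sigma_t)$. It is strictly positive, since $\varphi'$ is nondecreasing and nonconstant. As $(\nu,\sigma_t)$ stays in a compact subset of $\mathbb R\times(0,\infty)$, $f'$ is uniformly bounded away from zero on bounded sets.

Integrating $\frac{d}{ds}\mathbb E\varphi(N_s(x))$ over $(0,1)$ gives Stein's equation
$$\varphi(\nu+x)-\mathbb E\varphi(\nu+\sigma_tZ)=xf(x)-\sigma_t^2f'(x).$$
Set $x=\bar G$, take expectations and use (13). Bound the inner product in (13) by the average of the two squared norms, and apply (15) to each. This yields
$$\mathbb E|G|^p-\mathbb E|\nu+\sigma_tZ|^p\le-\tfrac12L'(t)\,\mathbb E[f'(\bar G)Q]+O(b).$$
By Proposition 4.1(iii), $\mathbb E|\nu+\sigma_tZ|^p=\mathbb E|X_t|^p+o(b^{1/2})$. For (14), it remains to prove $\mathbb E[f'(\bar G)Q]\ge c\varepsilon^2$.

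*Step 3: the faces are not too short.* Since $k'$ is continuous and not identically zero, $|h'|\ge cb^{-3/2}$ on some interval of length proportional to $b$. Let $J$ be its middle third. A face $I$ that meets $J$ and has $|I|\le|J|$ lies in that interval, so it contributes at least $cb^{-3}|I|^3$ to $Q$. Therefore
$$Q\ge cb^{-3}\int_J\ell(v)^2\,\mathbf 1\{\ell(v)\le|J|\}\,dv.\tag{16}$$

For $v\in J$, the normal variable $A_{v-\delta,v+\delta}Y(v)$ has mean $O(\delta^2)$ and variance at least $c\delta^4$. By (7), $\mathbb P(\Delta Y(v)\ge\delta^2)\ge c_1$ for some $c_1>0$. For $\eta>0$, the first inequality in (12) and Markov's inequality give
$$\mathbb P\big(\Delta Y(v)\ge\delta^2,\ \ell(v)\le\eta\delta\big)\le C\eta^{1/2}.$$
Also, $\mathbb P(\ell(v)>|J|)=O(\varepsilon)$, and $\bar G$ has bounded moments. So, for a small fixed $\eta$ and a large fixed $M$,
$$\mathbb P\big(\eta\delta<\ell(v)\le|J|,\ |\bar G|\le M\big)\ge c_1/2.$$
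Multiplying (16) by $f'(\bar G)$ and taking expectations gives
$$\mathbb E[f'(\bar G)Q]\ge cb^{-3}\cdot b\,\delta^2=c\varepsilon^2.\qquad∎$$

## References

Numbered statements in [14] and [19] refer to the arXiv versions.

[1] Beirlant, J. and Mason, D. M. (1995). On the asymptotic normality of $L_p$-norms of empirical functionals. *Math. Methods Statist.* **4**, 1–19.

[2] Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society.

[3] Csörgő, M. and Horváth, L. (1988). Central limit theorems for $L_p$-norms of density estimators. *Probab. Theory Related Fields* **80**, 269–291.

[4] Durot, C. (2007). On the $\mathbb L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35**, 1080–1104.

[5] Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* **8**, 2479–2513.

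[6] Durot, C. and Tocquet, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* **39**, 217–240.

[7] Enchev, O. and Stroock, D. W. (1993). Rademacher's theorem for Wiener functionals. *Ann. Probab.* **21**, 25–33.

[8] Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39**, 125–153.

[9] Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27**, 1316–1347.

[10] Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

[11] Kulikov, V. N. and Lopuhaä, H. P. (2005). Asymptotic normality of the $L_k$-error of the Grenander estimator. *Ann. Statist.* **33**, 2228–2255.

[12] Kulikov, V. N. and Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21**, 356–377.

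[13] Lopuhaä, H. P. and Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139**, 119–128.

[14] Lopuhaä, H. P. and Musta, E. (2019). Central limit theorems for the $L_p$-error of smooth isotonic estimators. *Electron. J. Stat.* **13**, 1031–1098. arXiv:1805.12430.

[15] Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* **19**, 724–740.

[16] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

[17] Mukerjee, H. (1988). Monotone nonparametric regression. *Ann. Statist.* **16**, 741–750.

[18] Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. *Probab. Theory Related Fields* **145**, 75–118.

[19] Nourdin, I. and Viens, F. G. (2009). Density formula and concentration inequalities with Malliavin calculus. *Electron. J. Probab.* **14**, 2287–2309. arXiv:0808.2088.

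[20] Orey, S. (1958). A central limit theorem for $m$-dependent random variables. *Duke Math. J.* **25**, 543–546.
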